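# Conditional Independence in Linear Non-Gaussian Models: Either Two Moments Suffice or All Moments Can Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery rests on tests of conditional independence. Li et al. (2026) showed that two linear mixtures of independent non-Gaussian sources are independent as soon as one has constant conditional mean and variance given the other. We determine how far this criterion extends to the hypothesis $X \perp\!\!\!\perp Y \mid Z$. A polynomial-time condition on the causal graph separates two cases. In the first, the conditional mean and variance decide the hypothesis for all edge weights and all noises of finite variance. In the second, there are weights and discrete noises for which $X$ and $Y$ are conditionally dependent, although neither changes any conditional moment of the other. For each finite $k$, we also construct a model with positive real-analytic noise densities in which the first $k$ moments fail. As a consequence, the PC algorithm with an exact moment-based test can delete a true edge from a faithful three-variable model.

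## 1 Introduction

Independence is a statement about entire distributions, and a few moments cannot usually certify it. Linear models are an exception. For linear mixtures $X,Y$ of independent non-Gaussian sources with finite variance, Li et al. (2026) prove that $X\perp\!\!\!\perp Y$ exactly when $\mathbb E(Y\mid X)$ and $\mathrm{Var}(Y\mid X)$ are constant. Their test, LiNGIC, therefore needs only a quadratic kernel on one of the two variables.

Algorithms such as PC (Spirtes et al., 2000) also condition on other variables $Z$. With non-Gaussian noise, regression on $Z$ is generally nonlinear, so the unconditional theorem cannot simply be applied to residuals. Do two moments still suffice? If not, how many are needed?

We show that, in the worst case over weights and noises, the answer depends only on the graph and has no intermediate values. Our contributions are the following.

- We define *doubly linked* triples $(X,Y,Z)$. For every other triple, two conditional moments characterize conditional independence (Theorem 4.2). The case $Z=\emptyset$ is the theorem of Li et al.
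- For every doubly linked triple, we construct weights and discrete noises that hide dependence from the conditional moments of all orders, in both directions (Theorem 4.3). Almost all weights work if every common ancestor of $X$ and $Y$ is an ancestor of $Z$.
- For each finite $k$, we hide dependence from the first $k$ moments using positive real-analytic densities, on a particular graph with $O(k)$ vertices (Theorem 4.4).

## 2 Background

**Problem Definition.** Let $G$ be a directed acyclic graph on a finite set $V$. Each variable is a weighted sum of its parents plus a noise $\varepsilon_v$, and the noises are independent. Weights may be zero, and variables may be latent. A *triple* $(X,Y,Z)$ consists of two distinct vertices and a set $Z$ of other vertices. We identify vertices with their variables, and each vertex counts as its own ancestor.

For $k\in\mathbb N\cup\{\infty\}$, consider the moment condition

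$$\mathrm M_k(Y;X\mid Z):\qquad \mathbb E(Y^l\mid X,Z)=\mathbb E(Y^l\mid Z)\quad\text{for all integers }1\le l\le k.$$

Conditional independence implies it whenever the moments exist. We call the dependence **$k$-hidden** if $\mathrm M_k(Y;X\mid Z)$ and $\mathrm M_k(X;Y\mid Z)$ both hold but $X\not\perp\!\!\!\perp Y\mid Z$.

**Total Effects.** Let $\tau_{vu}$ be the sum, over directed paths from $u$ to $v$, of the products of their weights, with $\tau_{uu}=1$. Variable $v$ equals $\sum_u\tau_{vu}\varepsilon_u$.

**Lemma 2.1** (Lindström, 1973; Gessel & Viennot, 1985). *The minor of $(\tau_{vu})$ with column set $U$ and row set $U'$ is a signed sum, over systems of vertex-disjoint directed paths from $U$ to $U'$, of the products of their edge weights.*

Such a system is determined by its edges. Each minor is therefore a polynomial in the weights with coefficients in $\{0,\pm1\}$, and it is nonzero exactly when a system exists.

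## 3 Motivation

Consider the collider $Z=X+Y+N$. Take numbers $x_1,\dots,x_n,y_1,\dots,y_n$ that are linearly independent over $\mathbb Q$, and let

$$X=x_p,\qquad Y=y_q,\qquad N=-x_{p'}-y_{q'}.$$

Here $p$, $q$ and the pair $(p',q')$ are independent, and $p,q$ are uniform.

If $p\ne p'$, then $Z$ reveals $X$. If $q\neq q'$, it reveals $Y$. In both cases $X$ and $Y$ are trivially independent given that value of $Z$. The remaining event is $Z=0$, and on it $(p,q)$ has the law of $(p',q')$, which we may choose freely.

Conditioning has thus merged scalar sources into one two-dimensional source with an arbitrary law. The two-moment criterion needs the sources to act on $(X,Y)$ along lines. We will show that this merging is the only way it can fail.

## 4 Method

We first give the graphical condition and the positive result, then the matching lower bound, and finally the smooth examples. Complete proofs are in the appendix.

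### 4.1 Characterization of Conditional Independence

**Definition 4.1.** Let $G^\circ$ be $G$ with all edges out of $Z$ removed. Two vertices outside $Z$ are *tied* if, in $G^\circ$, they have a common descendant in $Z$. The connected components of this relation on $V\setminus Z$ are called *cells*. The triple $(X,Y,Z)$ is **doubly linked** if $G^\circ$ contains two vertex-disjoint directed paths that start in the same cell and end at $X$ and at $Y$. Paths of length zero are allowed.

One maximum-flow computation per cell decides this property.

**Theorem 4.2.** *Suppose $(X,Y,Z)$ is not doubly linked. For all weights and all noises with finite variance, $X\perp\!\!\!\perp Y\mid Z$ if and only if*

(i) $\mathbb E(Y\mid X,Z)=\mathbb E(Y\mid Z)$, *and*

(ii) $\mathrm{Var}(Y\mid X,Z)=\mathrm{Var}(Y\mid Z)$.

*Proof sketch.* Given $Z$, different cells remain independent, and each moves $(X,Y)$ along a single line. The unconditional criterion then applies to almost every conditional law. $\square$

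No linearity in $Z$ is assumed. The theorem applies whenever $Z$ is closed under taking parents. It also covers independent latent confounders that each have their own noisy proxies in $Z$.

### 4.2 A Matching Lower Bound

**Theorem 4.3.** *Suppose $(X,Y,Z)$ is doubly linked. Then there are weights, some possibly zero, with the following property. For each $k\in\mathbb N\cup\{\infty\}$, there are nonconstant discrete noises, with all moments finite, for which the dependence is $k$-hidden. Moreover:*

(a) *for finite $k$, the noises can be finitely supported;*

(b) *the conditional mutual information $I(X;Y\mid Z)$ can be made arbitrarily large;*

(c) *if every common ancestor of $X$ and $Y$ is an ancestor of $Z$, then Lebesgue-almost all weights have this property.*

*Proof sketch.* A shortest chain of ties gives a plane of noise vectors that fixes $Z$ and moves $(X,Y)$ freely. We place the grid of Section 3 in this plane. A parity argument based on Lemma 2.1 excludes unwanted coincidences among the values of $Z$. $\square$

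Hence, if conditional moments of any orders characterize $X\perp\!\!\!\perp Y\mid Z$ throughout the linear non-Gaussian models on a graph, the first two already do.

### 4.3 Examples with Smooth Densities

Theorem 4.3 lets $Z$ reveal some variables exactly. One might hope that smooth noise restores a finite criterion valid on all graphs. It does not.

**Theorem 4.4.** *Let $k,m\in\mathbb N$, and consider the model with $k+4$ independent sources*

$$X=\sum_{j=0}^k\xi_j+N_1,\qquad Z=\sum_{j=0}^k\xi_j+N_2,\qquad Y=\sum_{j=1}^k j\,\xi_j+N_3. \tag{1}$$

(a) *There are non-Gaussian sources with strictly positive, real-analytic densities and finite $m$-th moments such that $\mathrm M_k(Y;X\mid Z)$ holds but $X\not\perp\!\!\!\perp Y\mid Z$.*

(b) *There is a linear model with $2k+9$ such sources and three conditioning variables in which the dependence is $k$-hidden.*

*Proof sketch.* We add small oscillations to the source densities. Their phase survives in $Z$ and is erased in $X$. A trigonometric identity makes the first $k$ conditional moments of $Y$ functions of that phase alone. $\square$

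## 5 Related Works

The closest result is Theorem 4.2 of Li et al. (2026), which builds on Theorem 5.7.1 of Kagan et al. (1973). Both are unconditional, and our positive result reduces to their argument. Zhang et al. (2018; 2022) test conditional independence in linear models through independence of regression residuals. Mesters et al. (2026) use mean independence to recover causal orders when the noises are dependent. The conditions $\mathrm M_k$ also underlie moment-based dimension reduction (Yin & Cook, 2002). We know of no earlier classification of the graphs on which these conditions imply conditional independence.

Shah & Peters (2020) prove that nonparametric conditional independence testing is hard by encoding information in the fine structure of $Z$. Our examples share that idea, but they must satisfy exact moment identities inside a linear model. Decoding through rational independence is familiar from real interference alignment (Motahari et al., 2014). The moment-annihilating weights on a geometric progression are of the type used by Leipnik (1981). Masking with compactly supported characteristic functions is classical (Feller, 1971, Chapter XV).

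## 6 Application in Causal Discovery

Under $\mathrm M_k(Y;X\mid Z)$, the covariances between functions of $(X,Z)$ and the residuals $Y^l-\mathbb E(Y^l\mid Z)$, $l\le k$, all vanish. A conditional version of LiNGIC built from these covariances therefore has population value zero on $k$-hidden dependence, even after symmetrization. Faithfulness does not prevent this.

**Corollary 6.1.** *For almost all weights on the graph with edges $X\to Y$, $X\to Z$ and $Y\to Z$, there is a faithful linear model with discrete noises and the following property. For every $2\le k\le\infty$, the PC algorithm with $\mathrm M_k$ as its independence oracle, in one or both directions, returns the skeleton $X-Z-Y$.*

*Proof.* The vertices $X$ and $Y$ are tied, so Theorem 4.3(c) gives a model with $\infty$-hidden dependence. The other five queries are not doubly linked, so the oracle answers them correctly. It remains to show that all five are dependences.

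For almost all weights, every variable contains the non-Gaussian source $\varepsilon_X$. The three marginal dependences follow from the Darmois–Skitovich theorem. Next, $\mathrm{Cov}(Y,Z\mid X)$ is a nonzero multiple of $\mathrm{Var}(\varepsilon_Y)>0$. Finally, $\mathrm{Cov}(X,Z\mid Y)$ is a nonzero multiple of $\mathrm{Var}(X\mid Y)$. If this vanished almost surely, we would have $X=\mathbb E(X\mid Y,Z)=\mathbb E(X\mid Z)$, contradicting $X\not\perp\!\!\!\perp Y\mid Z$. $\square$

## 7 Conclusion and Discussion

Over the noise class of Li et al., the two-moment criterion extends to exactly those triples that are not doubly linked. On the remaining triples, higher moments cannot repair it. These are worst-case statements. We have not classified the triples when noises must have densities. Our smooth examples use a graph that grows with $k$, and their densities have polynomial tails.

# Appendix

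**Organization of Appendices**

- Section A: Preliminaries and proof of Theorem 4.2.
- Section B: Proof of Theorem 4.3.
- Section C: Proof of Theorem 4.4.

## A Preliminaries and Proof of Theorem 4.2

### A.1 Preliminaries

We use the $\alpha$-decomposition theorem (Kagan et al., 1973; Li et al., 2026, Lemma C.6). If finitely many characteristic functions (c.f.s) satisfy $\prod_j f_j(s)^{\alpha_j}=\exp(i\mu s-\sigma^2s^2/2)$ near $0$, with all $\alpha_j>0$, then each $f_j$ is Gaussian or degenerate.

The next lemma is the argument of Li et al., with Gaussian and constant sources allowed.

**Lemma A.1.** *Let $X=\sum b_j\eta_j$ and $Y=\sum a_j\eta_j$ be finite sums, where the $\eta_j$ are independent with finite variance. If $\mathbb E(Y\mid X)$ and $\mathbb E(Y^2\mid X)$ are constant, then $X\perp\!\!\!\perp Y$.*

*Proof.* Let $\theta_j$ be the logarithm of the c.f. of $\eta_j$ near $0$. The hypothesis gives $\mathbb E[Y^le^{isX}]=\mathbb E[Y^l]\,\mathbb E[e^{isX}]$ for $l=1,2$. Differentiating $\log\mathbb Ee^{i(sX+tY)}$ twice in $t$ at $t=0$ shows that $\sum_j a_j^2\theta_j''(b_js)$ is constant near $0$.

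The terms with $a_jb_j=0$ are constant. Integrate the rest twice and apply the $\alpha$-decomposition theorem with exponents $a_j^2/b_j^2$. Every shared source is then Gaussian or constant. The shared parts of $X$ and $Y$ are jointly Gaussian with covariance $\mathrm{Cov}(X,Y)=0$, so they are independent. Hence so are $X$ and $Y$. $\square$

**Reduction to $G^\circ$.** Compare the models on $G$ and $G^\circ$ with the same noises and weights. Each variable in the first equals its counterpart in the second plus a linear function of $Z$. For a member of $Z$, this function involves only earlier members. The two versions of $Z$ thus determine each other.

Conditional independence and conditional mutual information are therefore the same in both models. By the binomial theorem, so are the conditions $\mathrm M_k$, provided the noises have finite $k$-th moments. The hypothesis of Theorem 4.3(c) is also preserved. In Sections A and B we assume $G=G^\circ$, so that the members of $Z$ have no children.

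### A.2 Proof of Theorem 4.2

Necessity is clear. For sufficiency, let $Z_D$ be the members of $Z$ that descend from a cell $D$. All their proper ancestors lie in $D$. The pairs $((\varepsilon_u)_{u\in D},Z_D)$ are therefore independent across cells, and independent of the remaining members of $Z$. It follows that the vectors $(\varepsilon_u)_{u\in D}$ are independent given $Z$.

The triple is not doubly linked. By Lemma 2.1, the vectors $(\tau_{Xu},\tau_{Yu})$, $u\in D$, are thus multiples $c_u(b_D,a_D)$ of a single vector. With $\eta_D=\sum_{u\in D}c_u\varepsilon_u$, we have

$$X=\sum_D b_D\eta_D,\qquad Y=\sum_D a_D\eta_D.$$

Under almost every conditional law given $Z$, the $\eta_D$ are independent with finite variance. By (i) and (ii), the hypothesis of Lemma A.1 also holds under almost every such law. Hence $X\perp\!\!\!\perp Y\mid Z$. $\square$

## B Proof of Theorem 4.3

First we reduce to the situation in (c). Fix two paths as in Definition 4.1. Delete every edge that ends outside the ancestors of $Z$, unless it lies on one of these paths. The cells and the two paths survive. A non-ancestor of $Z$ can now reach at most one of $X,Y$. Deleted edges receive weight zero.

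We may therefore assume the hypothesis of (c). Let the weights be algebraically independent over $\mathbb Q$, as almost all weights are. Let $\mathbb F$ be the countable field they generate.

### B.1 A Rigid Plane

For a noise vector $h\in\mathbb R^V$, let $\pi(h)\in\mathbb R^2$ be the resulting value of $(X,Y)$. Let $K$ be the space of noise vectors that give $Z=0$. It has the basis

$$h^u=\mathbf 1_u-\sum_{z\in Z}\tau_{zu}\mathbf 1_z\quad(u\notin Z),\qquad\text{with}\quad \pi(h^u)=(\tau_{Xu},\tau_{Yu}).$$

We write $\odot$ for the entrywise product.

**Lemma B.1.** *There are $e,f\in K\cap\mathbb F^V$, with supports $E,F$, such that:*

1. *$\pi(e)=(1,0)$, $\pi(f)=(0,1)$, and $E\cap F\neq\emptyset$.*
2. *Every vertex of $E\cup F$ is an ancestor of $Z$.*
3. *If $\sigma\in\{0,\pm1\}^V$ and $\sigma\odot e\in K$, then $\sigma$ is constant on $E$. The same holds for $f$ and $F$.*

*Proof.* By Lemma 2.1, some cell contains two vertices whose vectors $\pi(h^u)$ are linearly independent. Choose a shortest chain $u_0,\dots,u_L$ of consecutively tied vertices whose endpoints have this property.

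By minimality, nonconsecutive vertices are not tied. Also $\pi(h^{u_i})=0$ for $0<i<L$, because this vector is parallel to both end vectors. Pick a common descendant $z_i\in Z$ of $u_{i-1}$ and $u_i$. It descends from no other vertex of the chain.

Let $\Pi$ consist of the vectors in $K$ that vanish outside $Z\cup\{u_0,\dots,u_L\}$ and at $z_2,\dots,z_L$. Together with $Z=0$, these are $|V|-2$ linear equations. The solutions are the vectors $\sum c_ih^{u_i}$ with

$$c_{i-1}\tau_{z_iu_{i-1}}+c_i\tau_{z_iu_i}=0\qquad(2\le i\le L).$$

Thus $\Pi$ is a plane with coordinates $(c_0,c_1)$, and $c_L$ is a nonzero multiple of $c_1$. Consequently $\pi$ maps $\Pi$ bijectively onto $\mathbb R^2$. Let $e,f\in\Pi$ be the preimages of $(1,0)$ and $(0,1)$.

The entries at $u_0,u_1,z_1$ are pairwise nonproportional linear forms on $\Pi$. At least one of them is therefore nonzero on both $e$ and $f$. This proves the first claim, and the second follows from the definition of $\Pi$.

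Suppose $\sigma\odot e\in K$. Then it lies in $\Pi$, so it equals $\alpha e+\beta f$. If $\beta=0$, we are done. Otherwise, for every $j\in E\cup F$,

$$e_j\ne0\qquad\text{and}\qquad f_j/e_j=(\sigma_j-\alpha)/\beta.$$

These ratios take at least three values. So $\sigma$ takes the values $-1,0,1$ at some $j_-,j_0,j_+\in E$, and the corresponding ratios form a nonconstant arithmetic progression.

For linear forms $\ell,\ell'$ on $\mathbb R^V$, let $\Delta(\ell,\ell')$ be the determinant of the $|V|-2$ defining equations followed by $\ell,\ell'$. It is a fixed nonzero multiple of $\ell(e)\ell'(f)-\ell(f)\ell'(e)$. Write $j$ for the $j$-th coordinate form and $a$ for the form giving $Y$. The arithmetic progression says that

$$\Delta(j_-,j_+)\,\Delta(j_0,a)=2\,\Delta(j_-,j_0)\,\Delta(j_+,a),$$

with all four factors nonzero.

Each row of these determinants is a unit vector or a row of $(\tau_{vu})$. Each factor is therefore a minor of $(\tau_{vu})$, up to sign. By algebraic independence, the displayed equation is an identity between nonzero polynomials with coefficients in $\{0,\pm1\}$. Modulo $2$, its right side vanishes and its left side does not. This is a contradiction. The argument for $f$ is symmetric. $\square$

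### B.2 The Noises

Put $S=E\cup F$. Choose real numbers $\rho>1$, $\rho'$ and $\omega_v$ ($v\notin S$) that are algebraically independent over $\mathbb F$. Set $x_p=\rho^p$ and $y_q=\rho'\rho^q$. The numbers $x_p,y_q,\omega_v$ are linearly independent over $\mathbb F$.

We need numbers $(w_p)_{p\in I}$, with $w_p$ of sign $(-1)^p$, such that

$$\sum_{p\in I}w_p\rho^{pl}=0\qquad\text{for all integers }0\le l\le k. \tag{2}$$

- For finite $k$, take $I=\{0,\dots,k+1\}$ and $\sum_pw_pt^p=\prod_{l=0}^k(1-\rho^{-l}t)$.
- For $k=\infty$, take $I=\mathbb Z$ and $w_p=(-1)^p\rho^{-p(p+1)/2}$. The terms of (2) cancel under $p\mapsto 2l-1-p$.

Draw independent labels $p_j\in I$ for $j\in E$ and $q_j\in I$ for $j\in F$. Their probabilities are proportional to $|w_p|^{1/|E|}$ and $|w_q|^{1/|F|}$, respectively. For one fixed $j_*\in E\cap F$, multiply the joint law of $(p_{j_*},q_{j_*})$ by $1+\frac12(-1)^{p+q}$ and renormalize. Define

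$$\varepsilon_j=e_jx_{p_j}+f_jy_{q_j}\quad(j\in S),\qquad \varepsilon_v\sim\mathrm{Uniform}\{0,\omega_v\}\quad(v\notin S),$$

omitting terms with zero coefficient. These noises are independent, discrete and nonconstant, and all their moments are finite. They are finitely supported when $k$ is finite.

### B.3 The Conditional Laws

Consider two outcomes, and mark the second with primes. Comparing coefficients of $x_p,y_q,\omega_v$ shows that they give the same $Z$ exactly when the following conditions hold.

1. They agree on $\varepsilon_v$ for every ancestor $v\notin S$ of $Z$.
2. For each $p$, we have $\sigma^p\odot e\in K$, where $\sigma^p_j=\mathbf 1[p_j=p]-\mathbf 1[p'_j=p]$ for $j\in E$.
3. The analogous condition holds for $f$ and the $q$-labels.

By Lemma B.1, condition 2 means that the families $(p_j)$ and $(p'_j)$ are either equal or both constant. Indeed, if $p_j\neq p'_j$, then $\sigma^{p_j}\equiv1$ and $\sigma^{p'_j}\equiv-1$ on $E$. The converse is immediate. Condition 3 has the same meaning for the $q$-labels.

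Let $(X_S,Y_S)$ be the contribution of $S$ to $(X,Y)$. Fix a value of $Z$ with positive probability. If its $p$-labels are not constant, the compatible outcomes differ on $S$ by multiples of $f$, so $X_S$ is constant. If its $q$-labels are not constant, then $Y_S$ is constant. In both cases $X_S$ and $Y_S$ are conditionally independent.

In the remaining case, which has positive probability, the noise on $S$ is $x_pe+y_qf$. Then $(X_S,Y_S)=(x_p,y_q)$, and

$$\mathbb P(p,q\mid Z)\ \propto\ |w_pw_q|+\tfrac12w_pw_q. \tag{3}$$

This is not a product law. However, by (2), its second term vanishes when summed against $y_q^l$ or against $x_p^l$, for $0\le l\le k$. Thus both moment conditions hold for $(X_S,Y_S)$.

Every other noise is either determined by $Z$, or is independent of $Z$ and enters at most one of $X,Y$. The binomial theorem transfers both moment conditions to $(X,Y)$. In case (3), $X$ determines $p$ and $Y$ determines $q$, so $X\not\perp\!\!\!\perp Y\mid Z$. This proves the main claim, (a) and (c).

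For (b), take $n$ independent copies of this model and use the noises $\sum_{i=1}^n\gamma^i\varepsilon_v^{(i)}$. Here $\gamma$ is transcendental over the field generated by all numbers chosen so far. Each variable then determines its $n$ copies, so $I(X;Y\mid Z)$ is multiplied by $n$. The moment conditions persist by the multinomial theorem and the independence of the copies. $\square$

## C Proof of Theorem 4.4

In this section, $\equiv$ means equality of Taylor polynomials in $t$ at $0$ through degree $k$. We put $[k]=\{1,\dots,k\}$.

### C.1 Two Tools

**Densities with room for perturbation.** Let $\mathcal S_r$ be the functions on an interval that are $C^{r-2}$ and piecewise $C^\infty$, with finitely many break points. Let $\|g\|_r$ be the largest supremum of the piecewise derivatives of orders $0,\dots,r$. Suppose $g\in\mathcal S_r$ on $\mathbb R$ is supported in $[-1,1]$. Integrating by parts $r$ times bounds its inverse Fourier transform:

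$$|\check g(x)|\le C\|g\|_r(1+|x|)^{-r}. \tag{4}$$

The constant depends only on $r$ and the number of break points.

For even $r\ge2$, define a density by

$$p_r(x)\propto\operatorname{sinc}^r(x/r+\pi/4)+\operatorname{sinc}^r(x/r-\pi/4),\qquad \operatorname{sinc}y=\frac{\sin y}{y}.$$

It lies between two positive multiples of $(1+|x|)^{-r}$. Its c.f. $\phi_r(u)$ is proportional to $\cos(r\pi u/4)$ times the $r$-fold convolution of the indicator of $[-1/r,1/r]$. Hence $\phi_r$ belongs to $\mathcal S_r$, is even, and is supported in $[-1,1]$. It is positive on $[-1/r,1/r]$ and has finitely many zeros in $(-1,1)$.

**A trigonometric identity.** For $0<\epsilon<1/2$ and $c,d\in\mathbb C$, put

$$A(c,\theta)=1+2\epsilon(\cos\theta+c\sin\theta),\qquad B(d,\theta)=1+d\Big(\frac{\sin\theta}{\epsilon}-\frac{\sin2\theta}{2\epsilon^2}\Big).$$

Multiplying out gives $AB=\sum_{n=-3}^3H_ne^{in\theta}$, where

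$$H_0=1+cd,\qquad H_1=(1-ic)\Big(\epsilon-\frac{id}{4\epsilon}\Big),$$

$$H_2=(1-2\epsilon^2+2i\epsilon^2c)\frac{id}{4\epsilon^2},\qquad H_3=(1-ic)\frac{id}{4\epsilon}.$$

To obtain $H_{-n}$, replace $i$ by $-i$ in these formulas. Thus

$$H_n=(1+\alpha_nc)\,\mu_n(d). \tag{5}$$

For $n=0$ we have $\alpha_0=d$ and $\mu_0=1$. For $n\ne0$, the number $\alpha_n$ does not depend on $d$ and satisfies $|\alpha_n|\le1$, while $\mu_n$ is affine with $|\mu_n(0)|\le\epsilon$.

### C.2 The Sources

Fix even integers $r\ge m+2$ and $R\ge r+k$. We will choose small positive constants $\eta$, $\epsilon$ and $\lambda$, in that order.

**Step 1: Factorization.** Let $g(u,t)=\prod_{j=1}^k\phi_R(u+jt)$ and $J=[-1/R,1/R]$. Matching successive powers of $t$ defines unique functions $d_1,\dots,d_k$ on $J$ with

$$g(u,t)\equiv g(u,0)\,g(0,t)\prod_{l=1}^k\big(1+(it)^ld_l(u)\big). \tag{6}$$

The function $d_l$ involves at most $l$ derivatives of $\phi_R$, so $d_l\in\mathcal S_{R-l}$. Uniqueness gives $d_l(0)=0$ and $d_l(-u)=\overline{d_l(u)}$.

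Let $\Lambda$ be the set of integers $\nu=\sum_{l=1}^kn_l7^l$ with $|n_l|\le3$. These representations are unique. Put

$$\mathbf A(t,z)=\prod_{l=1}^kA((it)^l,7^lz),\qquad \mathbf B(u,z)=\prod_{l=1}^kB(d_l(u),7^lz).$$

By (5),

$$\mathbf A(t,z)\,\mathbf B(u,z)=\sum_{\nu\in\Lambda}e^{i\nu z}P_\nu(u,t)\,Q_\nu(u), \tag{7}$$

where $P_\nu=\prod_l(1+\alpha_{n_l}(it)^l)$ and $Q_\nu=\prod_l\mu_{n_l}(d_l(u))$. In the $l$-th factor, $\alpha_0$ means $d_l(u)$. In particular, $P_0$ is the product in (6) and $Q_0=1$. For $\nu\neq0$, we have $|Q_\nu(0)|\le\epsilon$.

**Step 2: The sources $\xi_1,\dots,\xi_k$.** Fix $\nu\ne0$ and write

$$\log\big(g(0,t)P_\nu(u,t)\big)\equiv\sum_{l=1}^k\gamma_l(u)\frac{t^l}{l!}.$$

Then $\gamma_l\in\mathcal S_{R-l}$, so its $l$-fold integral from $0$, denoted $\Gamma_l$, lies in $\mathcal S_R$. Solve the Vandermonde system

$$\sum_{j=1}^kj^l\kappa_j=\Gamma_l\qquad(l\in[k]),$$

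and set $f_{j,\nu}=e^{\kappa_j}$. Since $\sum_jj^l\kappa_j^{(l)}=\gamma_l$, we obtain

$$\prod_{j=1}^k f_{j,\nu}(u+jt)\equiv g(0,t)\,P_\nu(u,t)\prod_{j=1}^kf_{j,\nu}(u). \tag{8}$$

We have $f_{j,\nu}(0)=1$. The symmetry $P_{-\nu}(-u,-t)=\overline{P_\nu(u,t)}$ gives $f_{j,-\nu}(-u)=\overline{f_{j,\nu}(u)}$. The norms $\|f_{j,\nu}\|_R$ are bounded independently of $\epsilon$, because $|\alpha_n|\le1$ for $n\ne0$.

Fix a real, even, smooth function $\zeta$, supported inside $J$ and equal to $1$ near $0$. Define

$$F_j(v)=\phi_R(v)+\eta\sum_{\nu\ne0}(\zeta f_{j,\nu})(v+\nu)\qquad(j\in[k]).$$

This function is Hermitian and $F_j(0)=1$. By (4), we can fix $\eta<1/(2|\Lambda|)$, independently of $\epsilon$, so that $\frac12p_R\le\check F_j\le\frac32p_R$ for every $j$. Let $\xi_j$ have density $\check F_j$.

**Step 3: The source $\xi_0$.** Put $h_0=1$ and

$$h_\nu(u)=\frac{g(u,0)\,Q_\nu(u)}{\eta^{k+1}\prod_jf_{j,\nu}(u)}\quad(\nu\ne0),\qquad F_0(v)=\sum_{\nu\in\Lambda}\phi_r\Big(\frac{v+\nu}{2r\lambda}\Big)h_\nu(v+\nu).$$

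Each $h_\nu$ lies in $\mathcal S_r$, since $R-k\ge r$. For small $\lambda$, the function $F_0$ is well defined and Hermitian, with $F_0(0)=1$. For $\nu\neq0$,

$$\lim_{\lambda\to0}\big\|\phi_r(\cdot)\,h_\nu(2r\lambda\,\cdot)\big\|_r=|h_\nu(0)|\,\|\phi_r\|_r\le\epsilon\,\eta^{-k-1}\|\phi_r\|_r.$$

Choose $\epsilon$ small, and then $\lambda$ small. By (4), $\check F_0(x)$ then lies between $\frac12$ and $\frac32$ times $2r\lambda\,p_r(2r\lambda x)$. Let $\xi_0$ have this density. We also require $\zeta=1$ on $[-3\lambda,3\lambda]$ and $(2k+2r)\lambda<1/R$.

**Step 4: The private noises.** Put $q(x)=\lambda p_r(\lambda x)$, $\rho_0=1$, and $\rho_\nu=\eta$ for $\nu\ne0$. Give $N_1,N_2,N_3$ the respective densities

$$q(x),\qquad q(x)\sum_{\nu\in\Lambda}\rho_\nu e^{i\nu x},\qquad p_R(x).$$

The second is positive because $\eta|\Lambda|<1/2$. It integrates to $1$ because $\phi_r(\nu/\lambda)=0$ for $\nu\ne0$.

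All the densities are positive and have compactly supported c.f.s, so they are real-analytic and non-Gaussian. They have finite $m$-th moments, and $\mathbb E|Y|^k<\infty$.

### C.3 The First $k$ Moments

Let $T=\sum_{j=0}^k\xi_j$ and

$$\Psi(u,t)=\mathbb Ee^{i(uT+tY)}=\phi_R(t)\,F_0(u)\prod_{j=1}^kF_j(u+jt).$$

Let $|u|\le2\lambda$. Use (6) for $\nu=0$, and use (8) and the definition of $h_\nu$ otherwise. In both cases,

$$\rho_\nu\Psi(u-\nu,t)\equiv\phi_R(t)\,g(0,t)\,F_0(u)\,g(u,0)\,P_\nu(u,t)\,Q_\nu(u). \tag{9}$$

For fixed $x,z$, the function $y\mapsto q(x-y)q(z-y)$ equals $\int_{-2\lambda}^{2\lambda}e^{iuy}W_{x,z}(u)\,du$ for a continuous $W_{x,z}$. Let $p(x,z)>0$ be the density of $(X,Z)$. By (9) and (7),

$$\begin{aligned}
p(x,z)\,\mathbb E(e^{itY}\mid X=x,Z=z)&=\int W_{x,z}(u)\sum_\nu\rho_\nu e^{i\nu z}\Psi(u-\nu,t)\,du\\
&\equiv\phi_R(t)\,g(0,t)\,\mathbf A(t,z)\int W_{x,z}(u)F_0(u)g(u,0)\mathbf B(u,z)\,du.
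\end{aligned}$$

Differentiation under the integral is valid because $\mathbb E|Y|^k<\infty$. Dividing by the value at $t=0$ gives

$$\mathbb E(e^{itY}\mid X,Z)\equiv\phi_R(t)\,g(0,t)\,\frac{\mathbf A(t,Z)}{\mathbf A(0,Z)}.$$

The right side does not involve $X$, so $\mathrm M_k(Y;X\mid Z)$ holds.

### C.4 Conditional Dependence

The joint c.f. of $(X,Y,Z)$ is

$$\Phi(s,t,w)=\phi_r(s/\lambda)\,\Psi(s+w,t)\sum_\nu\rho_\nu\,\phi_r\big((w+\nu)/\lambda\big).$$

Form a second model by replacing $F_1$ with $F_1+\chi$. Here $\chi\geq 0$ is smooth, even, and positive exactly on $3\lambda<|v|<4\lambda$. After scaling $\chi$ down, the new density is still comparable to $p_R$.

The function $\Phi$ vanishes unless $s+w$ is within $2\lambda$ of $\Lambda$. It is therefore unchanged for $|t|<\lambda$. Both models thus have the same law of $(X,Z)$, and both satisfy $\mathrm M_k(Y;X\mid Z)$.

Let $\delta(s,w)$ be the change in $\Phi(s,2\lambda,w)$. The support of $\chi$ gives $\delta(0,w)=0$ for every $w$. On the other hand, choose $y\in(1/2,1)$ with $\phi_r(y)\ne0$. Then $\delta(\lambda y,\lambda y)\ne0$, because $\chi(2\lambda y+2\lambda)>0$ and all other factors are nonzero.

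Suppose both models satisfied $X\perp\!\!\!\perp Y\mid Z$. The change in $\mathbb E(e^{2i\lambda Y}\mid X,Z)$ would be a bounded function $b(Z)$, and

$$\delta(s,w)=\mathbb E\big[b(Z)e^{i(sX+wZ)}\big].$$

Since $\delta(0,\cdot)=0$, we would get $b(Z)=0$ almost surely, and then $\delta=0$. This is a contradiction. At least one of the two models therefore proves (a).

### C.5 Both Directions

Take independent copies $(X_1,Y_1,Z_1)$ and $(X_2,Y_2,Z_2)$ of the model in (a). Add the variable $Z_3=X_1-X_2+N_4$, where $N_4$ is independent and has the standard logistic density $\ell$. Set

$$X=Y_1,\qquad Y=Y_2,\qquad Z=(Z_1,Z_2,Z_3).$$

Given $X_2,Z_2,N_4$ and the whole first copy, the first $k$ moments of $Y_2$ depend only on $Z_2$. Hence $\mathrm M_k(Y;X\mid Z)$ holds. The same argument gives $\mathrm M_k(X;Y\mid Z)$.

Let $p(x,y,z)$ be the density of one copy. The joint density of $(X,Y,Z)$ is continuous. At $X=y$, $Y=y'$ and $Z=(z,z,0)$, it equals

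$$D_z(y,y')=\iint p(x_1,y,z)\,p(x_2,y',z)\,\ell(x_2-x_1)\,dx_1\,dx_2.$$

The Fourier transform of $\ell$ is strictly positive. So this expression is an inner product of $p(\cdot,y,z)$ and $p(\cdot,y',z)$.

Conditional independence would imply, by continuity, that

$$D_z(y,y')^2=D_z(y,y)\,D_z(y',y')\qquad\text{for all }y,y',z.$$

Equality in the Cauchy–Schwarz inequality would make $p(\cdot,y,z)$ and $p(\cdot,y',z)$ proportional. That means $X_1\perp\!\!\!\perp Y_1\mid Z_1$, contrary to (a). The dependence is therefore $k$-hidden, which proves (b). $\square$
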